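# On the global convergence of optimistic and regularized GANs for covariance learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein GAN with a linear generator and a quadratic discriminator learns a covariance matrix through a game which is not convex-concave. This game is a standard test for GAN training methods, but the convergence of the usual methods from an arbitrary initialization has remained open. We settle this question in every dimension and for every positive definite covariance. From any full-rank generator, optimistic gradient descent-ascent and the extragradient method converge to a Nash equilibrium, with an explicit constant step-size and a polynomial iteration bound. Gradient descent-ascent also converges globally under any non-zero combination of weight decay and zero-centered gradient penalties, however weak. Neither result requires a separation of time scales. A low-rank generator behaves differently. Under weight decay, we find the exact worst-case ratio of learning rates at which the gradient flow learns the principal components from almost every initialization.

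## 1 Introduction

Generative Adversarial Networks (GANs) fit a distribution by letting a generator and a discriminator take gradient steps against each other (Goodfellow et al., 2014; Arjovsky et al., 2017). These steps may turn around a solution without approaching it, and two remedies are widely used. One anticipates the next gradient, as in optimistic and extragradient methods. The other penalizes the gradient of the discriminator (Roth et al., 2017; Mescheder et al., 2018). It is natural to ask whether they work when training starts far from a solution.

Daskalakis et al. (2018) motivated optimism with two examples. Learning the mean of a Gaussian gives a bilinear game, which they analyzed. Learning its covariance gives a non-convex game, for which they reported experiments. The second game has since become a common benchmark. Nagarajan and Kolter (2017) show that its gradient flow is not asymptotically stable, and they stabilize it locally by regularization. The guarantees of Mescheder et al. (2018) for gradient penalties, and of Fiez and Ratliff (2020) for finite ratios of learning rates, are also local.

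The available global results change the algorithm or the problem. Gemp and Mahadevan (2018) use a specially modified update and a triangular generator. Feizi et al. (2020) use another objective, derived from quadratic optimal transport. Lin et al. (2020) reach stationary points when the maximizing player is much faster than its opponent. Vlatakis-Gkaragkounis et al. (2019, 2021) treat games whose hidden coordinates have separate parameters, which here corresponds to diagonal matrices. General results on extragradient methods assume a Minty-type inequality (Mertikopoulos et al., 2019; Diakonikolas et al., 2021), which fails in this game. Without such structure, these methods can be attracted to spurious cycles (Hsieh et al., 2021). To our knowledge, no earlier result excludes this behavior in covariance learning.

We prove that both remedies converge from every full-rank generator, for every ratio between the two learning rates. The reason is an energy which the undamped gradient flow conserves, even when the matrices involved do not commute. It adds a Kullback–Leibler divergence to a norm of the discriminator weighted by the inverse data covariance. Optimism dissipates this energy, and each penalty dissipates a modification of it. When the generator has too few latent dimensions to match the data, there is no Nash equilibrium and weak damping is no longer enough. We determine how much weight decay is then needed in the worst case.

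Section 2 defines the game and its energy. Section 3 contains the three convergence theorems. Section 4 gives examples concerning the rate, finite samples, and a non-convergent trajectory. Section 5 discusses the limits of the analysis.

**Notations:** The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $\{M,N\}=MN+NM$. The data covariance is $\Sigma$. For matrices with $d$ rows, we set
$$\langle M,N\rangle_\Sigma=\operatorname{tr}(M^\top\Sigma^{-1}N),\qquad |M|^2=\langle M,M\rangle_\Sigma .$$
Inner products extend to pairs of matrices by summation.

## 2 Preliminaries

### 2.1 Linear-quadratic GANs

The data $X\in\mathbb R^d$ is centered. The generator maps $Z\sim\mathcal N(0,I_k)$ to $AZ$, where $A\in\mathbb R^{d\times k}$, and its covariance is $C=AA^\top$. The discriminator is $f_W(x)=x^\top Wx$. We take $W$ symmetric, since an antisymmetric part would affect neither $f_W$ nor the updates of $A$ and of the symmetric part. The game is
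$$\min_A\max_W\;V(A,W)=\mathbb E f_W(X)-\mathbb E f_W(AZ)=\langle W,\Sigma-AA^\top\rangle .\tag{1}$$

**Assumption 1.** *The eigenvalues of $\Sigma$ satisfy $\sigma_1\ge\dots\ge\sigma_d>0$. We write $\kappa=\sigma_1/\sigma_d$.*

This assumption is in force throughout. Let the step-sizes of the generator and the discriminator be $\eta/2$ and $\tau\eta$, with $\tau>0$. A simultaneous gradient step moves $z=(A,W)$ by $\eta\,(WA,\tau(\Sigma-C))$. Replacing $(\Sigma,A)$ by $(\tau\Sigma,\sqrt\tau A)$ removes $\tau$. A result for all $\Sigma$ and $\tau=1$ therefore covers every ratio of learning rates. We take $\tau=1$ and define
$$F(z)=(WA,\;\Sigma-AA^\top).\tag{2}$$

### 2.2 Equilibria and their stability

**Definition 1.** *An equilibrium of a game is a point where the gradients of both players vanish. It is a Nash equilibrium if each player's parameter is globally optimal against that of the other.*

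The equilibria of (1) form the set
$$\mathcal Z=\{(A,0):AA^\top=\Sigma\},$$
which is non-empty exactly when $k\ge d$. They are Nash equilibria, because $V$ stays equal to zero when only one player deviates.

**Remark 1.** The weak Minty condition asks for a point $z^*$ and a constant $c$ such that $\langle F(z),z-z^*\rangle\le c\|F(z)\|_F^2$ for all $z$. At $z=(0,sI)$, the left side tends to infinity with $s$, while the right side is constant. The condition thus fails for every $z^*$ and $c$. By continuity, it also fails at generators of full rank.

We use two classical facts about smooth flows.

* **LaSalle's principle** (Khalil, 2002, Section 4.2). Suppose that a forward trajectory stays in a compact subset of the domain, and that a $C^1$ function is non-increasing along the flow. Then the limit set of the trajectory is non-empty, compact, connected and invariant. The time derivative of the function vanishes on this set.
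* **Unstable equilibria.** If the Jacobian at an equilibrium has an eigenvalue with positive real part, then the initial points whose trajectories converge to it form a null set. This follows from the center-stable manifold theorem (Shub, 1987, Theorem III.7; see also Lee et al., 2019).

### 2.3 A conserved energy

For $A$ of rank $d$, let
$$h(C)=\operatorname{tr}(\Sigma^{-1}C)-\log\det(\Sigma^{-1}C)-d=2\,\mathrm{KL}\big(\mathcal N(0,C)\,\|\,\mathcal N(0,\Sigma)\big).$$
The energy is
$$E(z)=h(C)+|W|^2=|z|^2-\log\det(\Sigma^{-1}C)-d .\tag{3}$$
It is non-negative and vanishes exactly on $\mathcal Z$.

**Proposition 1 (Conservation).** *For every $z=(A,W)$,*
$$\langle z,F(z)\rangle_\Sigma=\operatorname{tr}W .\tag{4}$$
*Consequently, $E$ is constant along $\dot z=F(z)$.*

*Proof.* We have
$$\langle A,WA\rangle_\Sigma=\operatorname{tr}(\Sigma^{-1}WC),\qquad \langle W,\Sigma-C\rangle_\Sigma=\operatorname{tr}W-\operatorname{tr}(\Sigma^{-1}CW).$$
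The matrices $\Sigma^{-1}$, $W$ and $C$ are symmetric, so transposition gives $\operatorname{tr}(\Sigma^{-1}WC)=\operatorname{tr}(\Sigma^{-1}CW)$. This proves (4). Along the flow, $\dot C=\{W,C\}$. Both $|z|^2$ and $\log\det C$ therefore have derivative $2\operatorname{tr}W$. ∎

Conserved divergences are familiar in regularized zero-sum learning (Mertikopoulos et al., 2018). For $d=1$, the energy (3) is of the type constructed by Vlatakis-Gkaragkounis et al. (2019). The weight $\Sigma^{-1}$ on the discriminator is what makes the cancellation hold for non-commuting matrices. It appears only in the analysis, and no algorithm below uses it.

We also need a norm $\rho$ and a dissipation $D$,
$$\rho(z)=\max\big(\|\Sigma^{-1/2}A\|,\|\Sigma^{-1/2}W\|\big),\qquad D(z)=|F(z)|^2+\|W\|_F^2 .$$
Let $q(x)=x/(1+x)$.

**Lemma 1.**

1. *If $A$ has rank $d$, then $\rho(z)^2\le 2(1+E(z))$ and $D(z)\ge\sigma_d\,q(E(z))$.*
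2. *Let $R\ge1$ and $\rho(y),\rho(z)\le R$, with $z=(A,W)$. Then*
$$\|W\|\le\sqrt{\sigma_1}R,\qquad \rho(F(z))\le\sqrt{\sigma_1}R^2,\qquad |F(z)-F(y)|\le\sqrt{6\sigma_1}\,R\,|z-y| .$$

Appendix A contains the proof.

## 3 Global convergence

We first treat the two remedies for a generator of rank $d$. A Gaussian initialization has this rank almost surely when $k\ge d$. We then turn to $k<d$.

### 3.1 Optimistic methods

Consider optimistic gradient descent-ascent (Popov, 1980; Daskalakis et al., 2018),
$$z_{t+1}=z_t+2\eta F(z_t)-\eta F(z_{t-1}),\qquad z_{-1}=z_0,\tag{5}$$
and the extragradient method (Korpelevich, 1976),
$$z_{t+1}=z_t+\eta F\big(z_t+\eta F(z_t)\big).\tag{6}$$

**Theorem 1.** *Let $A_0$ have rank $d$, let $W_0$ be any symmetric matrix, and put $E_0=E(z_0)$. Assume*
$$0<\eta\le\frac1{100\sqrt{\sigma_1(1+E_0)}},$$
*and let $\mu=\eta^2\sigma_d/2$. Then the iterates of (5), and those of (6), converge to a point of $\mathcal Z$. For all $t\ge0$,*
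$$\frac{E(z_t)}{1+E(z_t)}\le\frac{E_0}{\mu}\,e^{E_0-\mu t}.\tag{7}$$

Take the largest admissible step-size and $\varepsilon\in(0,1)$. By (7), the Kullback–Leibler error of the last iterate is at most $\varepsilon$ after
$$O\Big(\kappa\,(1+E_0)\big(1+E_0+\log(\kappa/\varepsilon)\big)\Big)$$
steps. If $W_0=0$ and $\kappa_0^{-1}\Sigma\preceq A_0A_0^\top\preceq\kappa_0\Sigma$, then $E_0\le d\kappa_0$. The bound is then polynomial in $d$, $\kappa$, $\kappa_0$ and $\log(1/\varepsilon)$. The rank condition is necessary, since the rows of $A_t$ always lie in the row space of $A_0$.

**Dissipation in one step.** The next lemma serves both methods. Its quadratic part is Popov's classical estimate, written in the norm $|\cdot|$. By (4), this estimate leaves a term $2\eta\operatorname{tr}W$ of unknown sign. The log-determinant in (3) cancels that term and supplies further dissipation.

**Lemma 2.** *Let $R\ge1$ and $\delta=\eta\sqrt{\sigma_1}R\le1/50$. Let $y=(\tilde A,\tilde W)$ and $z=(A,W)$ satisfy:*

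* *(a) $\rho(y)\le R$ and $\rho(z)\le R$;*
* *(b) $A$ has rank $d$, and $\tilde A=(I+Y)A$ for a matrix $Y$ with $\|Y\|\le 0.1$;*
* *(c) $|z-y|\le1.2\,\eta|F(y)|$.*

*Put $u=z-\eta F(y)$ and $u^+=u+\eta F(z)$. Then the generators of $u$ and $u^+$ have rank $d$, and that of $u^+$ equals $(I+J)A$ with $\|J\|\le2.1\,\delta$. Moreover,*
$$|F(z)-F(y)|\le0.06\,|F(y)|,\qquad E(u^+)\le E(u)-0.6\,\eta^2D(y).$$

We prove it in Appendix B.

*Proof of Theorem 1.* Let $R=2\sqrt{1+E_0}$, so that $\delta\le1/50$. By Lemma 1, $E(u)\le E_0$ implies $\rho(u)\le R/\sqrt2$. Hence
$$E(u)\le E_0\ \text{ and }\ \rho(y)\le R\quad\Longrightarrow\quad\rho(u+\eta F(y))\le R/\sqrt2+\delta R\le R .\tag{8}$$
In particular, if $E(y)\le E_0$, then the pair $(y,\,y+\eta F(y))$ satisfies (a)–(c). Indeed, (a) follows from (8), (b) holds with $I+Y=(I+\eta\tilde W)^{-1}$, and (c) is immediate.

For each method, we construct numbers $e_t\ge0$ such that
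$$e_0=E_0,\qquad e_t-e_{t+1}\ge\tfrac12\eta^2D(z_t),\qquad e_t-e_{t+1}\ge\mu\,q(e_t).\tag{9}$$

*Extragradient.* Apply Lemma 2 to the pair $(z_t,\,z_t+\eta F(z_t))$. Here $u=z_t$ and $u^+=z_{t+1}$, so $E(z_t)\le E_0$ by induction. Lemmas 1 and 2 give (9) with $e_t=E(z_t)$. They also give $|z_{t+1}-z_t|\le1.06\,\eta|F(z_t)|$.

*Optimism.* Write $F_t=F(z_t)$, and $u_t=z_t-\eta F_{t-1}$ for $t\ge1$. Then $u_1=z_0$, and (5) becomes
$$u_{t+1}=u_t+\eta F_t=z_t+\eta(F_t-F_{t-1}),\qquad z_{t+1}=u_{t+1}+\eta F_t .$$
We show by induction that $E(u_t)\le E_0$ and that $(z_{t-1},z_t)$ satisfies (a)–(c). The case $t=1$ was checked above.

Assume the claim at time $t$. Lemma 2 gives
$$E(u_{t+1})\le E(u_t)-0.6\,\eta^2D(z_{t-1})\le E_0 .\tag{10}$$
Thus (8) gives (a) for $(z_t,z_{t+1})$. Next,
$$A_{t+1}=(I+J+\eta W_t)A_t,\qquad \|J+\eta W_t\|\le3.1\,\delta\le0.062 .$$
Since $0.062/(1-0.062)<0.1$, this gives (b). Finally, $|F_t-F_{t-1}|\le0.06|F_{t-1}|$ implies $|F_t-F_{t-1}|\le0.07|F_t|$. Therefore
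$$|u_{t+1}-z_t|\le0.07\,\eta|F_t|,\qquad |z_{t+1}-z_t|\le1.07\,\eta|F_t| .\tag{11}$$
This gives (c) and closes the induction. The bounds (11) also hold at $t=0$.

By Lemma 1, the function $\sqrt D$ is $\sqrt{7\sigma_1}R$-Lipschitz for $|\cdot|$ on $\{\rho\le R\}$. Hence (11) yields
$$D(u_{t+1})\le\big(1+0.07\sqrt7\,\delta\big)^2D(z_t)\le1.2\,D(z_t).$$
Set $e_t=E(u_{t+1})$. By (10) and Lemma 1,
$$e_t-e_{t+1}\ge0.6\,\eta^2D(z_t)\ge\tfrac12\eta^2D(u_{t+1})\ge\mu\,q(e_t),$$
which proves (9).

*The rate.* The function $\psi(x)=x+\log x$ is concave, with $\psi'=1/q$. As long as $e_{t+1}>0$, (9) gives $\psi(e_{t+1})\le\psi(e_t)-\mu$. It follows that $e_t\le E_0e^{E_0-\mu t}$ for all $t$. Moreover,
$$\mu\,q(E(z_t))\le\tfrac12\eta^2D(z_t)\le e_t ,$$
which proves (7). The same inequality shows that $|F(z_t)|$ decays geometrically. The increments of $z_t$ are therefore summable, and the limit is a zero of $F$. ∎

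**Remark 2.** A plain gradient step has the opposite effect. If $\eta\|W\|<1$ and $w_1,\dots,w_d$ are the eigenvalues of $W$, then (4) gives
$$E(z+\eta F(z))-E(z)=\eta^2|F(z)|^2+2\sum_i\big(\eta w_i-\log(1+\eta w_i)\big).$$
This is positive outside $\mathcal Z$. Plain gradient descent-ascent can thus converge to $\mathcal Z$ only by landing on it after finitely many steps.

### 3.2 Gradient penalties

Consider a discriminator which ascends
$$V(A,W)-\frac{\gamma_0}2\|W\|_F^2-\frac{\gamma_1}4\,\mathbb E\|\nabla f_W(X)\|^2-\frac{\gamma_2}4\,\mathbb E\|\nabla f_W(AZ)\|^2 ,$$
while the generator still descends $V$. The three terms are weight decay and the penalties $R_1$ and $R_2$ of Mescheder et al. (2018). The gradient flow is
$$\dot A=WA,\qquad \dot W=\Sigma-C-\gamma_0W-\gamma_1\{W,\Sigma\}-\gamma_2\{W,C\}.\tag{12}$$
The rescaling of Section 2.1 replaces $\gamma_0$ by $\tau\gamma_0$ and leaves $\gamma_1,\gamma_2$ unchanged. The next result therefore also holds for every ratio of learning rates.

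**Theorem 2.** *Let $\gamma_0,\gamma_1,\gamma_2\ge0$, not all zero. Every solution of (12) with $\operatorname{rank}A(0)=d$ converges exponentially fast to a point of $\mathcal Z$.*

*Moreover, for every compact set of such initial points, there is $\eta_0>0$ with the following property. From each of these points, simultaneous gradient descent-ascent (the Euler scheme of (12)) with step-size $0<\eta\le\eta_0$ converges geometrically to a point of $\mathcal Z$.*

*Proof.* The pair $(C,W)$ obeys a closed system, since $\dot C=\{W,C\}$. Work in an eigenbasis of $\Sigma$, and put $\Delta=C-\Sigma$ and
$$m_{ij}=\sigma_i^{-1}+\sigma_j^{-1},\qquad b_{ij}=\gamma_0+\gamma_1(\sigma_i+\sigma_j),\qquad p_{ij}=\frac{m_{ij}}{1+\gamma_2b_{ij}} .$$
For the generator,
$$\frac d{dt}h(C)=2\operatorname{tr}(\Sigma^{-1}WC)-2\operatorname{tr}W=2\operatorname{tr}(\Sigma^{-1}W\Delta)=\sum_{i,j}m_{ij}W_{ij}\Delta_{ij}.\tag{13}$$
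For the discriminator, the last term of (12) equals $-\gamma_2\dot\Delta$. Hence
$$\frac d{dt}(W_{ij}+\gamma_2\Delta_{ij})=-\Delta_{ij}-b_{ij}W_{ij}.\tag{14}$$
We add the two contributions as in the passivity method for feedback systems (Khalil, 2002, Chapter 6). Define
$$H(C,W)=h(C)+\frac12\sum_{i,j}p_{ij}(W_{ij}+\gamma_2\Delta_{ij})^2 .$$
By (13) and (14),
$$\begin{aligned}\dot H&=\sum_{i,j}p_{ij}\Big[(1+\gamma_2b_{ij})W_{ij}\Delta_{ij}-(W_{ij}+\gamma_2\Delta_{ij})(\Delta_{ij}+b_{ij}W_{ij})\Big]\\&=-\sum_{i,j}p_{ij}\big(b_{ij}W_{ij}^2+\gamma_2\Delta_{ij}^2\big)\le0 .\end{aligned}$$

The sublevel sets of $H$ are compact in $\{C\succ0\}$, so solutions exist for all time. Consider a trajectory on which $\dot H\equiv0$.

* If $\gamma_2>0$, then $C\equiv\Sigma$. Thus $\{W,\Sigma\}=0$, which gives $W=0$.
* If $\gamma_2=0$, then all $b_{ij}$ are positive. Thus $W\equiv0$, and (14) gives $\Delta=0$.

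By LaSalle's principle, $(C,W)\to(\Sigma,0)$.

The linearization at $(\Sigma,0)$ splits along the pairs $(\Delta_{ij},W_{ij})$. With $s=\sigma_i+\sigma_j$, the corresponding block is
$$\begin{pmatrix}0&s\\-1&-(b_{ij}+\gamma_2s)\end{pmatrix}.$$
It has negative trace and positive determinant, so the convergence is exponential. Since $A$ is bounded, $\dot A=WA$ is integrable and $A$ converges. The passage to discrete time is carried out in Appendix C. ∎

**Remark 3.** Nagarajan and Kolter (2017) regularize the generator instead, by adding $\lambda\|\nabla_WV\|_F^2$ to its loss. Writing $U$ for the discriminator, their flow is
$$\dot A=\big(U+2\lambda(\Sigma-C)\big)A,\qquad \dot U=\Sigma-C .$$
The substitution $W=U+2\lambda(\Sigma-C)$ turns it into (12) with $\gamma_0=\gamma_1=0$ and $\gamma_2=2\lambda$. This flow therefore converges globally for every $\lambda>0$.

### 3.3 Low-rank generator

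Consider now $1\le k<d$. The generator cannot match $\Sigma$, and (1) has no equilibrium. Weight decay creates equilibria, so we study
$$\dot A=WA,\qquad\dot W=\Sigma-C-\gamma W,\qquad\gamma>0.\tag{15}$$
By (4), $\frac d{dt}|z|^2=2\operatorname{tr}W-2\gamma|W|^2$ is bounded above, so solutions exist for all $t\ge0$. The equation for $A$ is linear and preserves its rank.

Let $(C,W)$ be a stationary pair with $C\succeq0$. Then $2\operatorname{tr}(WCW)=\langle W,\{W,C\}\rangle=0$, so $WC=0$. Since $\gamma W=\Sigma-C$, we obtain $\Sigma C=C^2$. The stationary pairs are therefore
$$C=\Sigma P,\qquad W=\gamma^{-1}\Sigma(I-P),\tag{16}$$
where $P$ is an orthogonal projection commuting with $\Sigma$. When $P$ has rank less than $d$, the matrix $W$ has a positive eigenvalue and $V(\cdot,W)$ is unbounded below. None of these points is then a Nash equilibrium of the regularized game, in line with the non-realizable examples of Farnia and Ozdaglar (2020).

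**Theorem 3.** *Assume that the eigenvalues of $\Sigma$ are distinct and that $A(0)$ has rank $k<d$.*

1. *If $\gamma^2\ge(\sigma_1+\sigma_2)/2$, then $(C,W)$ converges to a point (16) with $P$ of rank $k$. For almost every initial point, $P$ projects onto the top $k$ eigenvectors of $\Sigma$.*
2. *If $\gamma^2<\sigma_{k+1}$, then for almost every initial point, $C(t)$ has no limit.*

For a general ratio $\tau$, the rescaling of Section 2.1 replaces $\gamma^2$ by $\tau\gamma^2$ in both conditions. The eigenvalues $\sigma_1,\dots,\sigma_{k+1}$ can be arbitrarily close to each other, which gives an exact threshold.

**Corollary 1.** *Fix $1\le k<d$ and $s>0$. The flow learns the top $k$ principal components from almost every initial point, for every $\Sigma\succ0$ with distinct eigenvalues and $\|\Sigma\|\le s$, if and only if $\tau\gamma^2\ge s$.*

**A Lyapunov function.** The energy (3) is infinite when $k<d$. We replace it by a function which also follows the range of the generator. Let $\Pi$ be the orthogonal projection onto this range, and let $Q=I-\Pi$. Define
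$$\Phi(z)=|z|^2-\log\det(A^\top A)-\frac2\gamma\operatorname{tr}(WQ)-2g,\qquad g=\log\frac{\det(A^\top\Sigma A)}{\det(A^\top A)} .$$

**Lemma 3.** *Along (15),*
$$\dot\Phi=-2\gamma\,|(W-\gamma^{-1}\Sigma)Q|^2-2\gamma\,|W\Pi|^2+\frac4\gamma\|QW\Pi\|_F^2-2\dot g,\tag{17}$$
*and*
$$\dot\Phi\le-\Big(\frac{8\gamma}{\sigma_1+\sigma_2}-\frac4\gamma\Big)\|QW\Pi\|_F^2-\frac2{\gamma\sigma_1}\|Q\Sigma\Pi\|_F^2 .\tag{18}$$

The computation is in Appendix D.

*Proof of Theorem 3.* Suppose $\gamma^2\ge(\sigma_1+\sigma_2)/2$. Then $\Phi$ is non-increasing by (18). The function $g$ depends only on $\Pi$ and is bounded. If $c_1,\dots,c_k$ are the eigenvalues of $A^\top A$, then
$$\Phi\ge\sum_{i=1}^k\Big(\frac{c_i}{\sigma_1}-\log c_i\Big)+\frac{\|W\|_F^2}{\sigma_1}-\frac{2\sqrt d}\gamma\|W\|_F-2\sup|g| .$$
The trajectory thus stays in a compact set on which $A$ has rank $k$.

By LaSalle's principle and (18), $Q\Sigma\Pi=0$ on its limit set. There $\Pi$ commutes with $\Sigma$, and only finitely many projections do so. Hence $\Pi$ is constant along each trajectory in the limit set. Since $\dot\Pi=QW\Pi+\Pi WQ$ (Appendix D), we get $QW\Pi=0$ and $\dot g=0$. Now (17) forces $W\Pi=0$ and $WQ=\gamma^{-1}\Sigma Q$. Thus $W$ is constant, and (15) gives $C=\Sigma\Pi$. The limit set of $(C,W)$ is connected and contained in a finite set, so it is a single point.

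We next linearize at a point (16) of rank $k$. The state space is the manifold of pairs $(C,W)$ with $C\succeq0$ of rank $k$. Work in an eigenbasis of $\Sigma$, and let $\mathcal I$ index the eigenvectors in the range of $P$. For $i\in\mathcal I$ and $j\notin\mathcal I$, the perturbations of $(C_{ij},W_{ij})$ span an invariant plane of the tangent space. On this plane the Jacobian is
$$\begin{pmatrix}\sigma_j/\gamma&\sigma_i\\-1&-\gamma\end{pmatrix},\qquad\text{with determinant }\sigma_i-\sigma_j\text{ and trace }\frac{\sigma_j}\gamma-\gamma .\tag{19}$$
If $\mathcal I\ne\{1,\dots,k\}$, one of these determinants is negative. Such a point attracts only a null set. The map $(A,W)\mapsto(AA^\top,W)$ is a submersion onto the state space, so the corresponding set of initial parameters is also null. This proves the first part.

Now suppose $\gamma^2<\sigma_{k+1}$. Every $\mathcal I$ omits some $j\le k+1$, and for this $j$ the trace in (19) is positive. The stationary points of rank $k$ therefore attract only a null set. If $C(t)$ converges, then $W(t)$ converges by (15), and the limit has the form (16) with $\operatorname{rank}P\le k$.

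It remains to exclude $\operatorname{rank}P<k$. In that case, the sum of the $k$ smallest eigenvalues of $W(t)$ tends to a positive number. This sum is a lower bound for
$$\operatorname{tr}(W\Pi)=\frac12\frac d{dt}\log\det(A^\top A).$$
Hence $\det(A^\top A)\to\infty$, which contradicts the convergence of $C$. ∎

## 4 Examples

### 4.1 The rate of the optimistic method

The exponent in Theorem 1 has the right order. When $\Sigma$, $A$ and $W$ are diagonal, (2) separates into scalar games. The Jacobian of the $i$-th game at equilibrium has eigenvalues $\pm\mathrm i\sqrt{2\sigma_i}$. As in the bilinear analysis of Liang and Stokes (2019), the linearization of (5) then has multipliers
$$\zeta_\pm=\tfrac12\Big(1+2\mathrm i\nu\pm\sqrt{1-4\nu^2}\Big),\qquad\nu=\eta\sqrt{2\sigma_i},$$
together with their conjugates.

For $\nu\le1/2$, we have $|\zeta_+|^2=(1+\sqrt{1-4\nu^2})/2$. At $i=d$ this equals $1-4\mu+O(\mu^2)$. On the other hand, $|\zeta_+|>1$ when $\nu^2>1/3$, so stability requires $\eta^2\le1/(6\sigma_1)$. Even near the equilibrium, no constant step-size gives (5) a decay exponent larger than a constant multiple of $1/\kappa$.

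### 4.2 Stationary signals from few samples

The theorems apply to the empirical covariance $\Sigma_n=\frac1n\sum_iX_iX_i^\top$ whenever it is positive definite, which requires $n\ge d$. Symmetry lowers this requirement. Zhang (2022) observed, for single-channel signals and a squared moment loss, that a convolutional generator can match translation-invariant empirical moments exactly, although it cannot match $\Sigma_n$. We use this observation for the game (1).

Let $X\sim\mathcal N(0,\Sigma)$ be a circularly stationary signal with $c$ channels and length $p\ge2$, so that $d=cp$. Let $\mathbb A$ be the algebra of matrices commuting with the cyclic shift, that is, of multi-channel convolutions. Restrict both $A$ and $W$ to $\mathbb A$, with the Frobenius metric, and replace $\Sigma$ by $\Sigma_n$ in (1) and in the penalties. Let $\bar\Sigma_n$ be the average of $\Sigma_n$ over all shifts.

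**Corollary 2.** *If $n\ge c$, then almost surely $\bar\Sigma_n\succ0$, and Theorems 1 and 2 hold for this game with $\bar\Sigma_n$ in place of $\Sigma$. The limit is a Nash equilibrium whose covariance $\bar\Sigma_n$ tends to $\Sigma$ almost surely as $n\to\infty$.*

*Proof.* Averaging over shifts is the orthogonal projection onto $\mathbb A$. It commutes with left and right multiplication by elements of $\mathbb A$. The restricted updates are therefore the unrestricted updates for the target $\bar\Sigma_n$, started in $\mathbb A\times\mathbb A$.

In the unitary Fourier basis, $\bar\Sigma_n$ is block diagonal with blocks $\frac1n\sum_i\hat X_i(\omega)\hat X_i(\omega)^*$. Each $\hat X_i(\omega)$ has a density on $\mathbb R^c$ or on $\mathbb C^c$. Hence $c$ independent samples make every block invertible almost surely. The last claim is the law of large numbers. ∎

If only the generator is restricted to $\mathbb A$, an equilibrium of the unpenalized game requires $\Sigma_n\in\mathbb A$. This is a non-trivial polynomial condition on the sample, so it has probability zero.

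### 4.3 A rotating generator

Below the threshold of Corollary 1, a non-convergent solution can be written down. Take $d=2$, $k=1$, $\Sigma=\sigma I$ and $\gamma^2<\sigma$. Put
$$\omega=\sqrt{(\sigma-\gamma^2)/2},\qquad u=(\cos\omega t,\sin\omega t)^\top,\qquad v=(-\sin\omega t,\cos\omega t)^\top .$$
Using $\dot u=\omega v$ and $\dot v=-\omega u$, one checks that
$$A=\sqrt{2\sigma-\gamma^2}\;u,\qquad W=\omega(uv^\top+vu^\top)+\gamma\,vv^\top$$
solves (15). The discriminator rewards the direction which the generator misses, and the generator turns towards it at constant speed. This speed vanishes exactly at $\gamma^2=\sigma$.

## 5 Conclusion

In covariance learning, the amount of damping needed for global convergence depends on whether the generator can match the moments seen by the discriminator. When it can, optimism, extragradient steps, or an arbitrarily weak penalty lead to a Nash equilibrium from every full-rank initialization. When the generator has low rank, the flow with weight decay can still learn the principal components, but the worst case requires $\tau\gamma^2\ge\|\Sigma\|$.

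Our results assume exact gradients, centered data and a positive definite covariance. Theorem 3 concerns continuous time. For a fixed $\Sigma$ it does not decide the range $\sigma_{k+1}\le\gamma^2<(\sigma_1+\sigma_2)/2$. The identity (4) relies on the generator moving by $\dot A=WA$, so deep generators and coordinate-wise adaptive step-sizes would need another argument.

## Appendix A. Proof of Lemma 1

*Part 1.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma^{-1/2}C\Sigma^{-1/2}$, and let $\varphi(\lambda)=\lambda-1-\log\lambda\ge0$. Then
$$E=\sum_i\varphi(\lambda_i)+|W|^2 .$$
Since $\log\lambda\le\lambda/2$, we have $\lambda_i\le2(1+E)$. Also $\|\Sigma^{-1/2}W\|^2\le|W|^2\le E$. This proves the bound on $\rho$.

We claim that $q(\varphi(\lambda))\le(\lambda-1)^2$. For $\lambda\ge1$, this follows from $\varphi(\lambda)\le(\lambda-1)^2/2$. For $\lambda=1-x$ with $0<x<1$, grouping consecutive terms gives
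$$\varphi(\lambda)=\sum_{j\ge2}\frac{x^j}j\le\sum_{j\ge1}x^{2j}=\frac{x^2}{1-x^2},$$
and $q\big(x^2/(1-x^2)\big)=x^2$. This proves the claim.

Next,
$$\Sigma^{-1/2}(\Sigma-C)=(I-\Sigma^{-1/2}C\Sigma^{-1/2})\,\Sigma^{1/2}.\tag{20}$$
Hence $|\Sigma-C|^2\ge\sigma_d\sum_i(\lambda_i-1)^2$. We also have $\|W\|_F^2\ge\sigma_d|W|^2$. As $q$ is subadditive and $q(x)\le x$,
$$D\ge\sigma_d\Big(\sum_iq(\varphi(\lambda_i))+q(|W|^2)\Big)\ge\sigma_d\,q(E).$$

*Part 2.* We use the inequalities
$$\|M\|\le\sqrt{\sigma_1}\|\Sigma^{-1/2}M\|,\qquad\|M\|_F\le\sqrt{\sigma_1}|M|,$$
$$|MN|\le|M|\,\|N\|,\qquad|MN|\le\|\Sigma^{-1/2}M\|\,\|N\|_F .$$
The first gives $\|A\|,\|W\|\le\sqrt{\sigma_1}R$, and therefore $\|\Sigma^{-1/2}WA\|\le\sqrt{\sigma_1}R^2$. By (20),
$$\|\Sigma^{-1/2}(\Sigma-C)\|\le\sqrt{\sigma_1}\max(1,R^2)=\sqrt{\sigma_1}R^2 .$$
This proves the bound on $\rho(F(z))$.

Finally, write $y=(\tilde A,\tilde W)$. Then
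$$|WA-\tilde W\tilde A|\le|(W-\tilde W)A|+|\tilde W(A-\tilde A)|\le\sqrt{\sigma_1}R\,\big(|W-\tilde W|+|A-\tilde A|\big),$$
$$|AA^\top-\tilde A\tilde A^\top|\le|(A-\tilde A)A^\top|+|\tilde A(A-\tilde A)^\top|\le2\sqrt{\sigma_1}R\,|A-\tilde A| .$$
Adding the squares gives $|F(z)-F(y)|^2\le6\sigma_1R^2|z-y|^2$. ∎

## Appendix B. Proof of Lemma 2

Put $f=\eta|F(y)|$ and $w=\eta\|\tilde W\|_F$, so that $\eta^2D(y)=f^2+w^2$. By Lemma 1 and (c),
$$|F(z)-F(y)|\le1.2\sqrt6\,\delta\,|F(y)|\le0.06\,|F(y)| .$$

*The quadratic term.* We have $u=z-\eta F(y)$ and $u^+=z+\eta(F(z)-F(y))$. Expanding the squares and using (4),
$$\begin{aligned}|u^+|^2-|u|^2&=2\eta\langle z,F(z)\rangle_\Sigma+\eta^2|F(z)-F(y)|^2-f^2\\&\le2\eta\operatorname{tr}W-0.99f^2 .\end{aligned}\tag{21}$$

*The determinant term.* By (b), the generators of $u$ and $u^+$ are $(I-G)A$ and $(I+J)A$, where
$$G=\eta\tilde W+N,\qquad N=\eta\tilde WY,\qquad J=\eta W-G .$$
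Lemma 1 gives $\|G\|\le1.1\,\delta\le0.022$ and $\|J\|\le2.1\,\delta$. Both generators thus have rank $d$, and
$$E(u^+)-E(u)=|u^+|^2-|u|^2-2\log\det(I+J)+2\log\det(I-G).\tag{22}$$

Let $M$ be a real square matrix with $\|M\|\le1/2$. For $j\ge2$, the absolute value of $\operatorname{tr}M^j$ is at most $\|M\|^{j-2}\|M\|_F^2$. The power series of the logarithm then gives
$$\Big|\log\det(I+M)-\operatorname{tr}M+\tfrac12\operatorname{tr}M^2\Big|\le\|M\|\,\|M\|_F^2 .\tag{23}$$

Since $\tilde W$ is symmetric and $\|N\|_F\le0.1w$,
$$\operatorname{tr}G^2\ge w^2-0.2w^2-0.01w^2=0.79w^2,\qquad\|G\|_F^2\le1.21w^2 .$$
Applying (23) to $M=-G$ yields
$$2\log\det(I-G)\le-2\operatorname{tr}G-0.79w^2+0.06w^2\le-2\operatorname{tr}G-0.7w^2 .\tag{24}$$

For the other factor, $J=\eta(W-\tilde W)-N$. By (c) and $R\ge1$,
$$\eta\|W-\tilde W\|_F\le\eta\sqrt{\sigma_1}\,|z-y|\le1.2\,\delta f\le0.024f .$$
Thus $\|J\|_F\le0.024f+0.1w$. Applying (23) to $M=J$ yields
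$$-2\log\det(I+J)\le-2\operatorname{tr}J+2\|J\|_F^2\le-2\operatorname{tr}J+0.01f^2+0.04w^2 .\tag{25}$$

We insert (21), (24) and (25) into (22). The traces cancel because $J+G=\eta W$. What remains is
$$E(u^+)-E(u)\le-0.98f^2-0.66w^2\le-0.6\,\eta^2D(y).\qquad∎$$

## Appendix C. Proof of Theorem 2 in discrete time

Write $x=(C,W)$ and $x^*=(\Sigma,0)$, and let $\dot x=\Psi(x)$ be the system induced by (12). An Euler step replaces $A$ by $(I+\eta W)A$. It therefore maps $x$ to
$$x^+=x+\eta\Psi(x)+\eta^2(WCW,0).\tag{26}$$

All eigenvalues of the Jacobian of $\Psi$ at $x^*$ have negative real part. Solving the associated Lyapunov equation gives an inner product $\langle\cdot,\cdot\rangle_*$ and constants $a,r>0$ such that
$$\langle x-x^*,\Psi(x)\rangle_*\le-a\|x-x^*\|_*^2$$
on the ball $\mathcal B=\{\|x-x^*\|_*\le r\}\subset\{C\succ0\}$. On this ball, $\Psi(x)$ and $WCW$ are $O(\|x-x^*\|_*)$. Hence, for all small $\eta$ and all $x\in\mathcal B$,
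$$\|x^+-x^*\|_*^2\le(1-a\eta)\|x-x^*\|_*^2 .\tag{27}$$

Let $\mathcal K$ be a compact set of initial points. The open ball of radius $r/2$ around $x^*$ is forward invariant under the flow, and every trajectory enters it. By continuity and compactness, all trajectories from $\mathcal K$ lie in this ball after a common time $T$. They also remain in one compact sublevel set of $H$.

On a compact neighborhood of that set, (26) differs from the time-$\eta$ flow by $O(\eta^2)$. By the discrete Gronwall inequality, the first $\lceil T/\eta\rceil$ iterates stay within $O(\eta)$ of the flow, uniformly over $\mathcal K$. For small $\eta$, the last of them belongs to $\mathcal B$. From then on, (27) gives geometric convergence to $x^*$. The increments $\eta W_tA_t$ then decay geometrically, so $A_t$ converges as well. ∎

## Appendix D. Proof of Lemma 3

At a fixed time, let $U_1$ and $U_2$ be matrices whose columns are orthonormal bases of the ranges of $\Pi$ and $Q$. Put
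$$S_{ab}=U_a^\top\Sigma U_b,\qquad\Theta=U_2^\top WU_1 .$$
Then $\|\Theta\|_F=\|QW\Pi\|_F$ and $\|S_{21}\|_F=\|Q\Sigma\Pi\|_F$.

*The identity.* Differentiating $\Pi=A(A^\top A)^{-1}A^\top$ gives
$$\dot\Pi=W\Pi+\Pi W-2\Pi W\Pi=QW\Pi+\Pi WQ .$$
Using (4), (15) and $CQ=0$, we find
$$\frac d{dt}|z|^2=2\operatorname{tr}W-2\gamma|W|^2,\qquad\frac d{dt}\log\det(A^\top A)=2\operatorname{tr}(W\Pi),$$
$$\frac d{dt}\operatorname{tr}(WQ)=\operatorname{tr}(\Sigma Q)-\gamma\operatorname{tr}(WQ)-2\|\Theta\|_F^2 .$$
Therefore
$$\dot\Phi=4\operatorname{tr}(WQ)-2\gamma|W|^2-\frac2\gamma\operatorname{tr}(\Sigma Q)+\frac4\gamma\|\Theta\|_F^2-2\dot g .$$
This is (17), because $|W|^2=|W\Pi|^2+|WQ|^2$ and
$$|(W-\gamma^{-1}\Sigma)Q|^2=|WQ|^2-\frac2\gamma\operatorname{tr}(WQ)+\frac1{\gamma^2}\operatorname{tr}(\Sigma Q).$$

*The inequality.* We have
$$\dot g=2\operatorname{tr}\big((A^\top\Sigma A)^{-1}A^\top\Sigma WA\big)-2\operatorname{tr}(W\Pi).$$
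The first trace is unchanged when $A$ is multiplied on the right by an invertible matrix, so we may replace $A$ by $U_1$. Since $U_1^\top\Sigma WU_1=S_{11}U_1^\top WU_1+S_{12}\Theta$, this gives
$$\dot g=2\operatorname{tr}(S_{11}^{-1}S_{12}\Theta).\tag{28}$$

For $a=1,2$, the matrix $\Sigma^{1/2}U_aS_{aa}^{-1}U_a^\top\Sigma^{1/2}$ is an orthogonal projection. Hence $\Sigma^{-1}\succeq U_aS_{aa}^{-1}U_a^\top$. With $a=2$ we obtain
$$|W\Pi|^2\ge\operatorname{tr}(\Theta^\top S_{22}^{-1}\Theta).$$
With $a=1$ and (28) we obtain
$$\begin{aligned}|(W-\gamma^{-1}\Sigma)Q|^2&\ge\operatorname{tr}\Big((\Theta-\gamma^{-1}S_{21})\,S_{11}^{-1}\,(\Theta-\gamma^{-1}S_{21})^\top\Big)\\&=\operatorname{tr}(\Theta S_{11}^{-1}\Theta^\top)-\frac{\dot g}\gamma+\frac1{\gamma^2}\operatorname{tr}(S_{21}S_{11}^{-1}S_{12}).\end{aligned}$$
When these two bounds are inserted into (17), the terms in $\dot g$ cancel. As $\|S_{11}\|\le\sigma_1$,
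$$\dot\Phi\le-\Big(\frac{2\gamma}{\|S_{11}\|}+\frac{2\gamma}{\|S_{22}\|}-\frac4\gamma\Big)\|\Theta\|_F^2-\frac2{\gamma\sigma_1}\|S_{21}\|_F^2 .$$

The numbers $\|S_{11}\|$ and $\|S_{22}\|$ are values of the quadratic form of $\Sigma$ at two orthogonal unit vectors. Their sum is thus at most $\sigma_1+\sigma_2$, and
$$\frac1{\|S_{11}\|}+\frac1{\|S_{22}\|}\ge\frac4{\|S_{11}\|+\|S_{22}\|}\ge\frac4{\sigma_1+\sigma_2}.$$
This proves (18). ∎
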